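\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\w}{\widehat}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Minimax estimation of the strong solution of an ergodic diffusion equation under Osgood's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osgood's condition on the modulus of continuity $\rho$ of a diffusion coefficient makes the solution of a scalar stochastic differential equation a function of its driving Brownian motion. We ask how well this function can be estimated from $n$ high frequency observations of one stationary path of length $T$, both coefficients being unknown. For uniformly elliptic equations on the real line, the minimax $\mathbb{L}^1$ risk tends to zero if and only if $\int_0^1\rho^{-2}=\infty$. If the diffusion coefficient is $\alpha$-H\"older with $\alpha\in(1/2,1]$ and the drift is $\beta$-H\"older with $\beta\in[0,1]$, its exact order is
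\[
n^{-\frac{2\alpha-1}{2\alpha+1}}+T^{-\max\left\{\frac{\beta}{2\beta+1},\,\frac{2\alpha-1}{3\alpha-1}\right\}}.
\]
Thus, for $\alpha\ge(1+\beta)/(2+\beta)$, the price of not knowing the drift is set by the smoothness of the diffusion coefficient alone. The same results hold for estimating the law of the process in adapted Wasserstein distance.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a real-valued stationary solution of
\begin{equation}\label{eq:model}
dX_t=b(X_t)dt+\sigma(X_t)dW_t,
\end{equation}
with unknown coefficients $b$ and $\sigma$. The data are $X_{k\Delta}$, $k=0,\ldots,n$, where $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. Given a new Brownian motion $B$, independent of the data, we want to predict the response of the system to it, namely the solution of
\begin{equation}\label{eq:target}
d\xi_t=b(\xi_t)dt+\sigma(\xi_t)dB_t,\qquad \xi_0=0,\quad t\in[0,1].
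\end{equation}
Under pathwise uniqueness, $\xi$ is a deterministic function of $B$. This function, the strong solution, is the parameter estimated in this paper.

\subsection{Motivation and related works}

\citet{ella} estimates $\sigma^2$ on a non-compact support under the conditions of \citet{yw}. The main one is Osgood's condition
\begin{equation}\label{eq:osgood}
\int_0^1\rho(u)^{-2}du=\infty
\end{equation}
on a modulus of continuity $\rho$ of $\sigma$. Its role there is to provide a strong solution, and the integral in \eqref{eq:osgood} does not enter the risk bounds. It is then natural to ask whether the object that \eqref{eq:osgood} provides can itself be recovered from the data, and at what rate. The question arises whenever a fitted model is expected to react to a noise scenario as the true system would. It also has a formulation in terms of laws. The coupling of two scalar diffusions by a common noise attains their adapted Wasserstein distance \citep{bnt,bkr}, which is designed to control problems such as optimal stopping.

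For the coefficients themselves, the classical rates under smoothness $s$ are $n^{-s/(2s+1)}$ for $\sigma^2$ and $T^{-s/(2s+1)}$ for $b$ (see, \textit{e.g.}, \citealp{hoffmann,cgr}). The dependence of $\xi$ on the coefficients is known as the stability problem. For driftless equations with $\alpha$-H\"older $\sigma$, a uniform error $\varepsilon$ on $\sigma$ moves the solution by $\mathcal{O}(\varepsilon^{2-1/\alpha})$ in $\mathbb{L}^1$ if $\alpha>1/2$, and by $\mathcal{O}(1/\log(1/\varepsilon))$ if $\alpha=1/2$ \citep[Lemma 3.1]{ht}. See \citet{taguchi} for equations with drift and \citet{gr} for the Euler scheme. Together these results suggest the upper bound $n^{-(2\alpha-1)/(2\alpha+1)}+T^{-\beta/(2\beta+1)}$. We show that its first term is unavoidable, and that its second term can be improved exactly when $\alpha>(1+\beta)/(2+\beta)$.

On the negative side, \citet{barlow} constructed elliptic equations without strong solution for every $\alpha<1/2$. We owe to his work the idea that a coefficient which is rough everywhere pushes two solutions apart. Lower bounds for the numerical approximation of equations with known irregular coefficients appear, for instance, in \citet{emy} and \citet{euler}. We know of no earlier statistical lower bound for the strong solution under \eqref{eq:osgood}. The sources of our other tools are given where they are used.

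\subsection{Main results}

Let $\cR_n$ be the minimax value of $\E\int_0^1|\w\xi_t-\xi_t|dt$ over the class defined in Section~\ref{sec:framework}. Under the sampling condition stated there, we obtain the following.
\begin{enumerate}
\item \textit{A criterion for consistency.} For every concave modulus $\rho$, we have $\cR_n\to0$ if and only if \eqref{eq:osgood} holds. The drift need not be continuous.
\item \textit{The exact rate over H\"older classes.} For $\rho(u)=u^\alpha$ with $1/2<\alpha\le1$, and $\beta$-H\"older drifts with $0\le\beta\le1$,
\begin{equation}\label{eq:rate}
\cR_n\asymp n^{-\frac{2\alpha-1}{2\alpha+1}}+T^{-\nu},\qquad \nu:=\max\Big\{\frac{\beta}{2\beta+1},\frac{2\alpha-1}{3\alpha-1}\Big\}.
\end{equation}
The term $T^{-\nu}$ remains even if $\sigma$ is known and $X$ is observed continuously. It is parametric only for $\alpha=1$.
\item \textit{Estimation of the law.} Both statements also hold in adapted Wasserstein distance.
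\end{enumerate}
We work on the whole line, in the elliptic and polynomially ergodic regime. Unbounded diffusion coefficients and adaptation to unknown smoothness are not treated.

\subsection{Outline of the paper}

Section~\ref{sec:framework} describes the model and the risk, and Section~\ref{sec:estimators} introduces the estimator and its key properties. Upper bounds are stated in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:proofs} contains the main proofs, and four auxiliary lemmas are proved in the appendix.

\section{General framework and assumptions}\label{sec:framework}

\subsection{Notation and definitions}

Throughout, $\rho:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\rho(0)=0$ and the normalization $\rho(1)=1$. Hence $\rho$ is subadditive, $\rho(tu)\le(1\vee t)\rho(u)$, and $\rho(u)\ge u$ on $[0,1]$. The truncated Osgood integral and the resolution $h_n$ are defined by
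\[
I(\delta):=\int_0^1\frac{du}{\rho(u\vee\delta)^2}\quad(0<\delta\le1),\qquad nh_n\rho(h_n)^2=1 .
\]
As $\delta\downarrow0$, $I(\delta)$ increases to the integral in \eqref{eq:osgood}. The above properties of $\rho$ give
\begin{equation}\label{eq:I}
1\le I(\delta)\le\frac{2}{\rho(\delta)},\qquad I(\delta/t)\le t^2I(\delta)\quad(t\ge1),\qquad \rho(h_n)\ge n^{-1/3}.
\end{equation}
For $\rho(u)=u^\alpha$ with $\alpha>1/2$, we have $I(\delta)\asymp\delta^{1-2\alpha}$ and $h_n=n^{-1/(2\alpha+1)}$.

We write $a=\sigma^2$ and $\|Y\|_{(p)}=(\E|Y|^p)^{1/p}$. A dyadic number is a number $2^{-j}$ with $j\in\mathbb{N}$. The positive constants $c,C$ depend only on $\rho$ and on the parameters $\beta,d,K$ below. All statements are for $n$ large enough.

\subsection{Assumptions}

Fix $\beta\in[0,1]$, $d>3/2$ and $K\ge2d+2$.

\begin{assumption}\label{ass:coef}
The functions $b$ and $\sigma$ are Borel, and for all $x\neq y$,
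\begin{itemize}
\item $1\le\sigma(x)\le2$ and $|\sigma(x)-\sigma(y)|\le\rho(|x-y|)$,
\item $|b(x)|\le K$ and $|b(x)-b(y)|\le K|x-y|^\beta$,
\item $xb(x)/\sigma^2(x)\le-d$ if $|x|\ge5$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:sampling}
$T\to\infty$ and $\Delta^{(1+\beta)/2}\le\rho(h_n)$.
\end{assumption}

By \eqref{eq:I}, Assumption~\ref{ass:sampling} covers the design $n\Delta^2=1$ of \citet{ella} as soon as $\beta\ge1/3$. The value $\beta=0$ allows discontinuous drifts.

Let $\Sigma$ be the set of pairs $(b,\sigma)$ that satisfy Assumption~\ref{ass:coef} and for which pathwise uniqueness holds. Under \eqref{eq:osgood} the last requirement is automatic \citep[Theorem IX.3.5]{ry}. An estimator $\w\xi$ is any measurable function of the data and of the whole path $B$, with values in $\mathbb{L}^1([0,1])$. We study
\[
\cR_n:=\inf_{\w\xi}\sup_{(b,\sigma)\in\Sigma}\E\int_0^1|\w\xi_t-\xi_t|dt .
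\]

The stationary process $X$ is reversible. Its invariant density $\pi$ satisfies
\[
\Lambda:=a\pi=e^V,\qquad V'=2b/a,\qquad |V'|\le2K .
\]
We have $1\le\int\Lambda\le4$, and $\Lambda(y)\le\Lambda(x)|x/y|^{2d}$ whenever $y\ge x\ge5$ or $y\le x\le-5$. Therefore, for a constant $c_0=c_0(d,K)>0$,
\begin{equation}\label{eq:Lambda}
2c_0e^{-2K|x|}\le\Lambda(x)\le4K,\qquad x\in\R .
\end{equation}

We need two results on occupation times. The first will be applied to equations driven by $B$.

\begin{lemma}\label{lm:occ}
Let $dY_t=\mathsf{b}_tdt+\mathsf{s}_tdB_t$ and $Y_0=y$, with progressively measurable coefficients such that $|\mathsf{b}|\le K$ and $1\le\mathsf{s}\le2$. For every Borel $f\ge0$ and $\delta\in(0,1]$, with constants depending on $K$ only,
\[
\mathrm{(i)}\ \ \E\int_0^1f(Y_t)dt\le C\int_\R f(x)e^{-c(x-y)^2}dx,\qquad
\mathrm{(ii)}\ \ \E\int_0^{\delta^2/4}f(Y_t)dt\ge c\delta\int_{y-\delta}^{y+\delta}f(x)dx .
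\]
\end{lemma}

The second concerns the observed path. Let $L_T^x$ be the semimartingale local time of $X$, and set
\[
\lambda(x):=\frac{L_T^x}{T\Lambda(x)},\qquad R:=(\log T)^{2/3},\qquad \Omega:=\Big\{\sup_{|x|\le R+3}|\lambda(x)-1|\le\frac12\Big\}.
\]

\begin{lemma}\label{lm:local}
Under Assumption~\ref{ass:coef}, for $T\ge1$ and all $x,y\in\R$,
\[
\|L_T^x\|_{(2)}\le CT,\qquad \|\lambda(x)-\lambda(y)\|_{(4)}\le Ce^{2K(|x|\vee|y|)}\sqrt{|x-y|/T},\qquad \P(\Omega^c)\le CT^{-1/2}.
\]
\end{lemma}

\section{Plug-in estimators of the strong solution}\label{sec:estimators}

\subsection{Estimators of the coefficients}

Partition $\R$ into the intervals $J=[jh_n,(j+1)h_n)$. With $F_J(x)=\int_{-\infty}^x\one_J$, define
\[
\w\Lambda_J:=\frac1{Th_n}\sum_{k=0}^{n-1}\big(F_J(X_{(k+1)\Delta})-F_J(X_{k\Delta})\big)\big(X_{(k+1)\Delta}-X_{k\Delta}\big),\qquad
\w\pi_J:=\frac1{nh_n}\sum_{k=0}^{n-1}\one_J(X_{k\Delta}).
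\]
Up to a factor, $\w\Lambda_J$ is a value of the empirical Dirichlet form used by \citet{chorowski}. It shares each squared increment among the cells that the increment crosses, which matters here because $h_n$ can be much smaller than $\sqrt\Delta$.

\begin{lemma}\label{lm:cross}
Let $\overline\Lambda_J=h_n^{-1}\int_J\Lambda\lambda$ and $\overline\pi_J=h_n^{-1}\int_J\pi\lambda$. Under Assumptions~\ref{ass:coef} and \ref{ass:sampling},
\[
\|\w\Lambda_J-\overline\Lambda_J\|_{(2)}+\|\w\pi_J-\overline\pi_J\|_{(2)}\le C\big((nh_n)^{-1/2}+\Delta^{(1+\beta)/2}\big)\le C\rho(h_n).
\]
\end{lemma}

For $x\in J$, let $\w a(x)=\w\sigma^2(x)$ be the point of $[1,4]$ closest to $\w\Lambda_J/\w\pi_J$, with $\w a(x)=1$ if $\w\pi_J=0$. A pilot estimator of $V$ is
\[
\widetilde V(x):=\log\big(\w\Lambda_J\vee c_0e^{-2K|x|}\big),\qquad x\in J .
\]
The drift is fitted to the increments of $\widetilde V$ at a scale $\ell\in[h_n,1]$. With $w(x)=\exp(-|x|^{3/2})$, consider the seminorms
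\[
\|f\|_w^2:=\int_{-R}^Rf^2w,\qquad [f]_\ell:=\|m_f\|_w,\quad\text{where}\quad m_f(x)^2:=\frac1\ell\int_{-\ell}^\ell\big(f(x+s)-f(x)\big)^2ds .
\]
Let $\w b$ minimize the contrast
\[
f\longmapsto\Big[\widetilde V-\int_0^{\,\cdot}2f/\w a\Big]_\ell
\]
up to $1/n$, among the functions that satisfy the second item of Assumption~\ref{ass:coef}. Searching in a countable subset that is dense for $\mathbb{L}^1_{\mathrm{loc}}$ makes $\w b$ measurable. Set $\w V=\int_0^{\,\cdot}2\w b/\w a$. Our estimator is the solution of
\begin{equation}\label{eq:plug}
d\w\xi_t=\w b(\w\xi_t)dt+\w\sigma(\w\xi_t)dB_t,\qquad\w\xi_0=0 .
\end{equation}
Since $\w\sigma\ge1$ has bounded variation and $\w b$ is bounded, this equation has a unique strong solution \citep{nakao}. Treating the data as additional constant coordinates, it can be chosen jointly measurable in the data and $B$ \citep{kallenberg}.

\subsection{Key properties of the estimators}

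Write $\cE:=V-\w V$ and $\omega:=\rho(h_n)+\sqrt{\ell/T}$.

\begin{prop}\label{prop:coef}
Under Assumptions~\ref{ass:coef} and \ref{ass:sampling}, for all $\ell\in[h_n,1]$,
\[
\E\big(\one_\Omega\|\w\sigma-\sigma\|_w^2\big)\le C\rho(h_n)^2,\qquad
\E\big(\one_\Omega[\cE]_\ell^2\big)\le C\omega^2,\qquad
\E\big(\one_\Omega\|\cE'\|_w^2\big)\le C\Big(\frac\omega\ell+\ell^\beta\Big)^2 .
\]
\end{prop}

The next result turns these errors into an error on the solution. The data are held fixed, and $\E_B$ integrates over $B$ only.

\begin{prop}\label{prop:stab}
Let $(b,\sigma)\in\Sigma$ and $\cD=\E_B\int_0^1|\w\xi_t-\xi_t|dt$. For all $\delta\in(0,1]$,
\begin{align}
\cD&\le\frac{C}{I(\delta)}\Big(1+\frac{\|\w\sigma-\sigma\|_w^2}{\rho(\delta)^2}\Big)+C\|\cE'\|_w+Ce^{-cR^2},\label{eq:stab1}\\
\cD&\le\frac{C}{I(\delta)}\Big(1+\frac{\|\w\sigma-\sigma\|_w^2+[\cE]_\ell^2}{\rho(\delta)^2}+\frac{\ell^2[\cE]_\ell^2}{\delta^2}\Big)+C\frac{[\cE]_\ell}{\ell}+Ce^{-cR^2}.\label{eq:stab2}
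\end{align}
\end{prop}

Inequality \eqref{eq:stab1} is of classical type and pays for the whole drift error. In \eqref{eq:stab2}, a change of variable in the spirit of \citet{zvonkin} moves the part of that error which oscillates below the scale $\ell$ into the diffusion coefficient.

\section{Rates of convergence}\label{sec:upper}

\begin{theo}\label{thm:upper}
Grant Assumption~\ref{ass:sampling}, and let $r_n(\ell)$ be the maximal risk of the estimator \eqref{eq:plug} over $\Sigma$.
\begin{itemize}
\item[(i)] For every $\rho$, we have $r_n(1)\le C/I\big(\rho(h_n)+T^{-1/2}\big)$.
\item[(ii)] Let $\rho(u)=u^\alpha$ with $1/2<\alpha\le1$, and
\[
\ell=\begin{cases}\big(h_n\vee T^{-1/(3\alpha-1)}\big)^{1-\alpha}&\text{if }\alpha\ge(1+\beta)/(2+\beta),\\[2pt]
h_n^{\alpha/(1+\beta)}\vee T^{-1/(2\beta+1)}&\text{otherwise.}\end{cases}
\]
Then $r_n(\ell)\le C\big(n^{-(2\alpha-1)/(2\alpha+1)}+T^{-\nu}\big)$.
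\end{itemize}
\end{theo}

The exponent $(2\alpha-1)/(3\alpha-1)$ has a simple interpretation. Take a drift error of amplitude $\eta$ that oscillates at scale $\ell$. Left in the drift, it costs $\eta$. After a change of variable it becomes an error $\eta\ell$ on $\sigma$, and costs $(\eta\ell)^{2-1/\alpha}$. The data cannot detect it if $\eta\lesssim(T\ell)^{-1/2}$, and on this boundary the two costs agree at $\eta=T^{-(2\alpha-1)/(3\alpha-1)}$. The next section proves that no method does better.

\section{Lower bounds - Minimax rates}\label{sec:lower}

\begin{theo}\label{thm:lower}
Suppose that $\Delta\le1$ and $T\to\infty$.
\begin{itemize}
\item[(i)] For every $\rho$, we have $\cR_n\ge c/I(h_n)$. This holds even if $b$ is known.
\item[(ii)] For $\rho(u)=u^\alpha$ with $1/2<\alpha\le1$, we have $\cR_n\ge cT^{-\nu}$. This holds even if $\sigma$ is known and $(X_t)_{t\le T}$ is fully observed.
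\end{itemize}
\end{theo}

All coefficients used in the proof are Lipschitz, with constants that depend on $n$. The failure of consistency when \eqref{eq:osgood} fails is therefore visible on equations that are individually well posed.

\begin{coro}\label{cor:main}
Grant Assumption~\ref{ass:sampling}. Then $\cR_n\to0$ if and only if \eqref{eq:osgood} holds. For $\rho(u)=u^\alpha$ with $1/2<\alpha\le1$, the order of $\cR_n$ is given by \eqref{eq:rate}.
\end{coro}

This is immediate from Theorems~\ref{thm:upper} and \ref{thm:lower}. For the design $n\Delta^2=1$ and any $\beta\in[1/3,1]$, the rate has an elbow at $\alpha=3/4$:
\[
\cR_n\asymp n^{-\frac{2\alpha-1}{2\alpha+1}}\quad\text{if }\tfrac12<\alpha\le\tfrac34,\qquad\qquad
\cR_n\asymp n^{-\frac{2\alpha-1}{6\alpha-2}}\quad\text{if }\tfrac34\le\alpha\le1 .
\]
For a general modulus, parts (i) of the two theorems need not match. They do match at the edge of Osgood's condition. Suppose that $T$ grows at least like a power of $n$ and that $\rho(u)\asymp\sqrt u\,\log^\gamma(1/u)$ near zero. Then $\cR_n$ is of order $(\log n)^{2\gamma-1}$ for $0\le\gamma<1/2$, of order $1/\log\log n$ for $\gamma=1/2$, and of order one for $\gamma>1/2$.

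Finally, for two laws $P,P'$ on $\mathcal{C}([0,1],\R)$, the adapted Wasserstein distance $\mathcal{AW}_1(P,P')$ is the infimum of $\E\int_0^1|Y_t-Y_t'|dt$ over their bicausal couplings \citep[Definition 1.1]{bkr}. Let $P_{b,\sigma}$ be the law of $\xi$.

\begin{coro}\label{cor:aw}
The bounds of Theorems~\ref{thm:upper} and \ref{thm:lower}, and hence Corollary~\ref{cor:main}, also hold for $\inf_{\w P}\sup_\Sigma\E\,\mathcal{AW}_1(\w P,P_{b,\sigma})$, where $\w P$ ranges over the estimators of the law built from the data.
\end{coro}

\section{Proofs}\label{sec:proofs}

We use It\^o's formula for $\mathcal{C}^1$ functions of one variable with locally Lipschitz derivative. It follows from the It\^o--Tanaka and occupation formulas.

\subsection{Proof of Proposition~\ref{prop:coef}}

\begin{proof}
Write $\|Y\|_\Omega=\|Y\one_\Omega\|_{(2)}$. Let $|x|\le R+2$, and let $J$ be the cell containing $x$. On $\Omega$, \eqref{eq:Lambda} gives $\overline\pi_J\ge ce^{-2K|x|}$. The ratio $\overline a_J=\overline\Lambda_J/\overline\pi_J$ is a weighted average of $a$ over $J$, so it lies in $[1,4]$ and within $4\rho(h_n)$ of $a(x)$. Separating the cases $\w\pi_J\ge\overline\pi_J/2$ and $\w\pi_J<\overline\pi_J/2$, we get
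\[
|\w a(x)-\overline a_J|\le C\big(|\w\Lambda_J-\overline\Lambda_J|+|\w\pi_J-\overline\pi_J|\big)/\overline\pi_J .
\]
Lemma~\ref{lm:cross} then yields
\begin{equation}\label{eq:ahat}
\|\w a(x)-a(x)\|_\Omega\le Ce^{C|x|}\rho(h_n).
\end{equation}
Every exponential is integrable against $w$, so the first bound follows.

The function $\Lambda$ is bounded and Lipschitz, and $h_n\le\rho(h_n)\wedge\ell$. By Lemmas~\ref{lm:local} and \ref{lm:cross}, we thus have $\|\w\Lambda_J-\Lambda(x)\lambda(x)\|_\Omega\le Ce^{C|x|}\omega$. On $\Omega$ we also have $\Lambda(x)\lambda(x)\ge c_0e^{-2K|x|}$, so
\[
\|\widetilde V(x)-V(x)-\log\lambda(x)\|_\Omega\le Ce^{C|x|}\omega .
\]
For $|x|\le R$ and $|s|\le\ell$, Lemma~\ref{lm:local} gives the same bound for $\|\log\lambda(x+s)-\log\lambda(x)\|_\Omega$. Hence $\|[\widetilde V-V]_\ell\|_\Omega\le C\omega$. Comparing the contrast at $\w b$ and at $b$,
\[
[\cE]_\ell\le2[\widetilde V-V]_\ell+\Big[\int_0^{\,\cdot}2b\,(1/\w a-1/a)\Big]_\ell+\frac1n .
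\]
Together with \eqref{eq:ahat}, this proves the second bound.

Fix an even $\mathcal{C}^1$ probability density $g$ supported in $[-1,1]$, and put $g_\ell=\ell^{-1}g(\cdot/\ell)$. Since $\int g_\ell'=0$, we have $|g_\ell*\cE'|=|g_\ell'*\cE|\le Cm_{\cE}/\ell$. Moreover,
\[
|\cE'-2(b-\w b)/a|\le2K|\w a-a|,\qquad
\big|g_\ell*\big(2(b-\w b)/a\big)-(b-\w b)\,g_\ell*(2/a)\big|\le4K\ell^\beta,
\]
and $g_\ell*(2/a)\ge1/2$. It follows that
\[
|\cE'|\le C\big(m_{\cE}/\ell+\ell^\beta+|\w a-a|+g_\ell*|\w a-a|\big).
\]
The third bound now follows from the second one and \eqref{eq:ahat}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

\begin{proof}
Write $Y=\w\xi$, and let $\tau$ be its exit time from $[-R,R]$. Let $S=\int_0^{\,\cdot}e^{-V}$ be the scale function of the true equation, so that $S(\xi)$ is a martingale. By \eqref{eq:Lambda},
\[
c\le S'(x)\le Ce^{2K|x|},\qquad|S''|\le2KS' .
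\]
Lemma~\ref{lm:occ}(i) then gives, for $f\ge0$,
\begin{equation}\label{eq:weights}
\E_B\int_0^{1\wedge\tau}S'(Y_t)^4f(Y_t)dt\le C\int_{-R}^Rfw .
\end{equation}
The generator $\w{\mathcal L}=\frac12\w a\,\partial^2+\w b\,\partial$ of $Y$ satisfies $\w{\mathcal L}S=-\frac12\w aS'\cE'$.

\paragraph{The change of variable.} Set $\cE_1=\int_0^{\,\cdot}S'\cE'$. Integration by parts gives
\[
\cE_1(x+s)-\cE_1(x)=S'(x+s)\big(\cE(x+s)-\cE(x)\big)-\int_0^sS''(x+u)\big(\cE(x+u)-\cE(x)\big)du .
\]
Hence $m_{\cE_1}\le CS'm$, where $m:=m_{\cE}$. With $g$ as in the previous proof, the function $\overline g(s)=\one_{s>0}-\int_{-\infty}^sg$ is odd and supported in $[-1,1]$. Let $U=\overline g(\cdot/\ell)*\cE_1$. Then $U'=\cE_1-g_\ell*\cE_1$ and $U''=S'\cE'-g_\ell'*\cE_1$. By the Cauchy--Schwarz inequality,
\[
|U|\le CS'\ell m,\qquad|U'|\le CS'm,\qquad|U''-S'\cE'|\le CS'm/\ell .
\]
In particular $|\w{\mathcal L}(S+U)|\le CS'm/\ell$, and $|U(0)|\le\int_0^1(|U|+|U'|)\le C[\cE]_\ell$.

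Consider $Z=(S+U)(Y)-S(\xi)$. Its drift is $\w{\mathcal L}(S+U)(Y)$, and its diffusion coefficient is
\[
H=\big((S'+U')\w\sigma\big)(Y)-(S'\sigma)(\xi).
\]
The bounds on $S'$ and $S''$ imply
\begin{equation}\label{eq:YZ}
|Y-\xi|+|S'(Y)-S'(\xi)|\le C|S(Y)-S(\xi)|\le C\big(|Z|+|U(Y)|\big).
\end{equation}
We also have $\rho(|U|)\le\rho(\delta)(1+|U|/\delta)$. Thus, on $\{|Z|\le1\}$,
\begin{equation}\label{eq:H}
|H|\le CS'(Y)^2\Big(\rho(|Z|\vee\delta)+|\w\sigma-\sigma|(Y)+m(Y)+\frac{\rho(\delta)\ell}{\delta}m(Y)\Big).
\end{equation}

\paragraph{The Yamada--Watanabe step.} Let $r=1\wedge(2/I(\delta))$ and $I_r=\int_0^r\rho(u\vee\delta)^{-2}du$. If $r<1$, then $I(\delta)-I_r\le\int_r^1u^{-2}du\le I(\delta)/2$. So $I_r\ge I(\delta)/2$ in all cases. Define $\phi$ by
\[
\phi(0)=\phi'(0)=0,\qquad\phi''(z)=\frac{\one_{|z|\le r}}{I_r\,\rho(|z|\vee\delta)^2}.
\]
Then $|\phi'|\le1$ and $|z|-r\le\phi(z)\le|z|$. Apply It\^o's formula to $\phi(Z_{t\wedge\tau})$, and use \eqref{eq:H} and \eqref{eq:weights}. For $t\le1$ we obtain
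\[
\E_B|Z_{t\wedge\tau}|\le r+|U(0)|+C\frac{[\cE]_\ell}{\ell}+\frac{C}{I(\delta)}\Big(1+\frac{\|\w\sigma-\sigma\|_w^2+[\cE]_\ell^2}{\rho(\delta)^2}+\frac{\ell^2[\cE]_\ell^2}{\delta^2}\Big).
\]
By \eqref{eq:YZ} and \eqref{eq:weights}, a multiple of the right-hand side also bounds $\E_B\int_0^{1\wedge\tau}|Y_t-\xi_t|dt$. The remaining time interval contributes at most $C\P(\tau<1)^{1/2}\le Ce^{-cR^2}$. This proves \eqref{eq:stab2}.

For \eqref{eq:stab1}, repeat the argument with $U=0$. The terms in $m$ disappear from \eqref{eq:H}, and the drift of $Z$ is bounded by $2(S'|\cE'|)(Y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Since $\cD\le C$, the event $\Omega^c$ contributes at most $CT^{-1/2}$ to the risk. The same holds for the term $e^{-cR^2}$, and $T^{-1/2}\le\omega/\ell$. Propositions~\ref{prop:coef} and \ref{prop:stab} therefore give
\begin{align}
r_n(\ell)&\le C\big(1/I(h_n)+\omega/\ell+\ell^\beta\big),\label{eq:up1}\\
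r_n(\ell)&\le C\big(1/I(\delta)+\omega/\ell\big)\qquad\text{whenever }\omega\le2\rho(\delta)\text{ and }\ell\omega\le2\delta .\label{eq:up2}
\end{align}
For (i), take $\ell=1$ and $\delta=\omega$ in \eqref{eq:up2}, and note that $\omega\le\rho(\omega)\le2/I(\omega)$.

For (ii), the condition $\alpha\ge(1+\beta)/(2+\beta)$ is equivalent to $\nu=(2\alpha-1)/(3\alpha-1)$. When it holds, take $\delta=h_n\vee T^{-1/(3\alpha-1)}$, so that $\ell=\delta^{1-\alpha}$. Then $\ell/T\le\delta^{2\alpha}$ and $\omega\le2\delta^\alpha$, and \eqref{eq:up2} gives $r_n(\ell)\le C\delta^{2\alpha-1}$.

Otherwise, the choice of $\ell$ ensures that $\omega\le2\ell^{1+\beta}$. By \eqref{eq:up1},
\[
r_n(\ell)\le C\big(h_n^{2\alpha-1}+h_n^{\alpha\beta/(1+\beta)}+T^{-\beta/(2\beta+1)}\big).
\]
In this case $\alpha\beta/(1+\beta)>2\alpha-1$, so the middle term is negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

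Let $b_0$ be the continuous function that vanishes on $[-4,4]$, equals $-4d/x$ for $|x|\ge5$, and is affine on the two remaining intervals. Both $\|b_0\|_\infty$ and its Lipschitz constant are at most $d$. Fix a nonzero $\psi\in\mathcal{C}^2(\R)$ supported in $[0,1]$, with $\int\psi=0$ and $|\psi|,|\psi'|\le1$. For $N\ge1$ and $\theta\in[-1,1]^N$, put
\[
p_\theta(x)=\sum_{j=0}^{N-1}\theta_j\psi(Nx-j).
\]
Then $|p_\theta|\le1$, $|p_\theta'|\le N$, and the integral of $p_\theta$ over any interval is at most $2/N$ in absolute value. We will add a multiple of $p_\theta$ to $\sigma$ for (i), and to $b$ for (ii).

\subsubsection*{Reduction to a separation inequality}

In either family, let $\xi^\theta$ be the solution of \eqref{eq:target} and $\mathcal I(\theta)$ the Fisher information matrix of the observations. With $\chi=p_\theta-p_{\theta'}$, set
\[
\cD(\theta,\theta')=\E\int_0^1|\xi^\theta_t-\xi^{\theta'}_t|dt,\qquad\cQ(\theta,\theta')=\E\int_0^{1/4}\chi^2(\xi_t^\theta)dt .
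\]
By Lemma~\ref{lm:occ}(ii), $\cQ\ge22q_0N^{-1}\sum_j(\theta_j-\theta_j')^2$ for some $q_0>0$ depending on $K$ and $\psi$ only. We claim that, for $r>0$,
\begin{equation}\label{eq:reduction}
\Big(\operatorname{tr}\mathcal I(\theta)\le N\ \text{ and }\ \cQ(\theta,\theta')\le q_0+\cD(\theta,\theta')/r\ \text{ for all }\theta,\theta'\Big)\quad\Longrightarrow\quad\cR_n\ge q_0r/2 .
\end{equation}
Draw the $\theta_j$ independently with density $\frac{15}{16}(1-t^2)^2$, whose Fisher information is $10$. The van Trees inequality \citep{gl} states that $\E(\w\theta_j-\theta_j)^2\ge(\E\,\mathcal I_{jj}(\theta)+10)^{-1}$ for every estimator $\w\theta$. By convexity, the average of these errors is at least $1/11$. Hence $\E\,\cQ(\theta,\w\theta)\ge2q_0$, and so $\E\,\cD(\theta,\w\theta)\ge q_0r$.

Now let $\w\xi$ be any estimator. The coefficients in our families are Lipschitz, so $\theta\mapsto\xi^\theta$ is continuous in $\mathbb{L}^1$. We may thus choose a measurable minimizer $\w\theta$ of $\theta'\mapsto\E_B\int_0^1|\w\xi_t-\xi_t^{\theta'}|dt$. It satisfies $\cD(\theta,\w\theta)\le2\E_B\int_0^1|\w\xi_t-\xi_t^\theta|dt$, which proves \eqref{eq:reduction}.

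\subsubsection*{A coefficient that is rough at every scale}

We first regularize the modulus. For $u\in(0,1]$, let
\[
\varrho(u)=\tfrac16\inf_{u\le y\le1}\rho(y)(u/y)^{1/4},\qquad v(u)=\varrho(u)/u .
\]
Then $6\varrho\le\rho$ and $\varrho(u)/u^{1/4}$ is nondecreasing. The function $v$ is nonincreasing. To see this, take $u<u'$ and $y\in[u,1]$, and note that $6\varrho(u')\le(u'/u)\rho(y)(u/y)^{1/4}$. This is clear if $y\ge u'$, and it follows from $\rho(u')\le\rho(y)u'/y$ if $y<u'$.

For $y\in[u\vee\delta,1]$ we have $y^{1/2}\rho(y)^{-2}\le2\int_{y/2}^ys^{-1/2}\rho(s\vee\delta)^{-2}ds$. Therefore
\[
\varrho(u\vee\delta)^{-2}\le72\,u^{-1/2}\int_{u/2}^1s^{-1/2}\rho(s\vee\delta)^{-2}ds,
\]
and Fubini's theorem gives
\begin{equation}\label{eq:hardy}
\int_0^1\varrho(u\vee\delta)^{-2}du\le CI(\delta).
\end{equation}
If $\rho(u)=u^\alpha$ with $\alpha>1/2$, then simply $\varrho=\rho/6$.

Fix a power of two $A\ge32$ such that $(96/A)^2\le q_0$. Let $\delta_0\le1/2$ be a small dyadic constant, chosen in Lemma~\ref{lm:sep} below. For a dyadic $h\le\delta_0/A$, define recursively $\delta_{k+1}$ as the largest dyadic number in $[Ah,\delta_k]$ such that $v(\delta_{k+1})\ge8v(\delta_k)$. Stop at the first index $k=m$ for which there is none. Write $v_k=v(\delta_k)$. Since $v(u/2)\le2v(u)$, we have $\delta_{k+1}\le\delta_k/8$. Set
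\[
z_0=\frac{32h}{A},\qquad e_h=\frac{\varrho(Ah)}{A}=h\,v(Ah),
\]
so that $z_0\le h$ and $\varrho(z_0)/A\le e_h\le\varrho(h)\le A\varrho(z_0)$. Our diffusion coefficients are a Takagi-type sum and its perturbations:
\[
\sigma_*(x)=\frac32+\one_{[0,1]}(x)\sum_{k=0}^mv_k\operatorname{dist}(x,2\delta_k\mathbb{Z}),\qquad
\sigma_\theta=\sigma_*+e_hp_\theta,\quad\theta\in[-1,1]^{1/h}.
\]
For $u=|x-y|\le1$, summing two geometric series gives
\begin{equation}\label{eq:modulus}
|\sigma_\theta(x)-\sigma_\theta(y)|\le\sum_{\delta_k\ge u}v_ku+\sum_{\delta_k<u}\varrho(\delta_k)+e_h\Big(2\wedge\frac uh\Big)\le\Big(\frac87+\frac1{1-8^{-1/4}}+2\Big)\varrho(u)\le6\varrho(u).
\end{equation}
Likewise $|\sigma_\theta-3/2|\le4\varrho(\delta_0)$, and $\sigma_\theta$ is Lipschitz with constant $\frac87v_m+e_h/h\le3e_h/h$. Thus $(b_0,\sigma_\theta)\in\Sigma$ if $\delta_0$ is small.

Take two members $\sigma_\theta,\sigma_{\theta'}$ of this family, and put $G(x,z)=\sigma_\theta(x)-\sigma_{\theta'}(x-z)$. The above bounds give
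\begin{equation}\label{eq:G1}
|G(x,z)|\le C\varrho(|z|\vee z_0)\ \ \text{for }|z|\le1,\qquad|G(x,z)|\ge e_h\big(|\chi(x)|-96/A\big)\ \ \text{for }|z|\le z_0 .
\end{equation}
Split $[z_0,\delta_0/4]$ into the sets $\cZ_k=(\delta_{k+1}/4,\delta_k/4]$ for $k<m$, and $\cZ_m=[z_0,\delta_m/4]$. For $|z|\in\cZ_k$ and every cell $J=[j\delta_k,(j+1)\delta_k]\subset[0,1]$, we have
\begin{equation}\label{eq:G2}
\varrho(|z|)\le A^2v_k|z|,\qquad\int_J|G(x,z)|dx\ge\frac{\delta_k\varrho(|z|)}{4A^2}.
\end{equation}
For the first inequality, note that $v(|z|)\le8v(2\delta_{k+1})<64v_k$ if $k<m$, and that $v(|z|)\le(A^2/32)v(Ah)<A^2v_m/4$ if $k=m$.

For the second, integrate $G(\cdot,z)$ over the middle half of $J$, where $x$ and $x-z$ both belong to $J$. The terms of $\sigma_*$ with index at most $k$ sum to an affine function on $J$, with slope at least $6v_k/7$ in absolute value. They contribute at least $\frac37\varrho(\delta_k)|z|$ in absolute value. The other terms have periods dividing $\delta_k/2$ and contribute zero. The perturbations contribute at most $4e_hh=\varrho(Ah)z_0/8\le\varrho(\delta_k)|z|/8$. Hence $\int_J|G(x,z)|dx\ge\delta_kv_k|z|/4$, and \eqref{eq:G2} follows.

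\subsubsection*{The Yamada--Watanabe argument in reverse}

Let $b,b'$ be Lipschitz functions within uniform distance $\eta\le1$ of $b_0$. Let $\xi$ and $\xi'$ solve \eqref{eq:target} with coefficients $(b,\sigma_\theta)$ and $(b',\sigma_{\theta'})$. Put $Z=\xi-\xi'$ and $\cD=\E\int_0^1|Z_t|dt$. The drift of $Z$ is bounded by $K|Z|+2\eta$, and its diffusion coefficient is $G(\xi,Z)$. Define
\[
\Gamma_t=\frac{G(\xi_t,Z_t)^2}{\varrho(|Z_t|\vee z_0)^2}\one_{|Z_t|\le1}.
\]

\begin{lemma}\label{lm:sep}
The constant $\delta_0$ can be chosen so that the following holds. Suppose either that $\eta=0$, or that $\rho(u)=u^\alpha$ with $1/2<\alpha<1$ and $\eta$ is below a small constant. Then
\[
\E\int_0^{3/4}\Gamma_tdt+\int_0^{1/2}\P\big(\xi_t\in[0,1],\,|Z_t|\ge z_0\big)dt\le CI(h)(\cD+\eta).
\]
\end{lemma}

\begin{proof}
Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(z)=\varrho(|z|\vee z_0)^{-2}\one_{|z|\le1}$. By \eqref{eq:hardy} and \eqref{eq:I}, $|\Phi'|\le CI(h)$. It\^o's formula gives, for $t\le1$,
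\[
\frac12\E\int_0^t\Gamma_sds\le CI(h)\big(\E|Z_t|+K\cD+2\eta\big).
\]
Averaging over $t\in[3/4,1]$ bounds the first term of the lemma.

For the second term, fix $t\le1/2$ and condition on the past at time $t$, writing $\E_t$ and $\P_t$. Work on the event where $\xi_t\in[0,1]$ and $z:=Z_t$ satisfies $|z|\in\cZ_k$. Let $\mathcal T=[t,t+\delta_k^2/4]$. Lemma~\ref{lm:occ}(ii) and \eqref{eq:G2}, applied to a cell containing $\xi_t$, give
\begin{equation}\label{eq:frozen}
\E_t\int_{\mathcal T}|G(\xi_s,z)|ds\ge c_1\delta_k^2\varrho(|z|).
\end{equation}
Here $c_1$, like $C_1$ and $C_2$ below, depends only on $A$ and $K$.

Choose $\gamma\le1/2$ with $2\gamma^{1/4}\le c_1/4$, and let $\mathcal A=\{\sup_{s\in\mathcal T}|Z_s-z|\le\gamma|z|\}$. As long as $|Z_s-z|\le\gamma|z|$, the drift accumulated by $Z$ on $\mathcal T$ is at most $(K|z|+\eta)\delta_k^2/2$. This is at most $\gamma|z|/2$, provided that $K\delta_0^2\le\gamma/2$ and $\eta\delta_k^2\le\gamma|z|/2$. The last condition is trivial for $\eta=0$. In the H\"older case it holds for small $\eta$, because \eqref{eq:G2} gives $\delta_k\le A^{2/(1-\alpha)}|z|$. Over the same period, \eqref{eq:G1} and \eqref{eq:G2} bound the bracket of $Z$ by a multiple of $\delta_k^2v_k^2z^2\le\varrho(\delta_0)^2z^2$. By Doob's inequality,
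\[
\P_t(\mathcal A^c)\le C_1\varrho(\delta_0)^2/\gamma^2 .
\]
On $\mathcal A$, \eqref{eq:modulus} gives $|G(\xi_s,Z_s)-G(\xi_s,z)|\le6\gamma^{1/4}\varrho(|z|)$. Also $|G(\cdot,z)|\le C_2\varrho(|z|)$ by \eqref{eq:G1}. Thus \eqref{eq:frozen} implies, for $\delta_0$ small enough,
\[
\E_t\Big(\one_{\mathcal A}\int_{\mathcal T}|G(\xi_s,Z_s)|ds\Big)\ge\big(c_1-2\gamma^{1/4}-C_2\P_t(\mathcal A^c)\big)\delta_k^2\varrho(|z|)\ge\frac{c_1}2\delta_k^2\varrho(|z|).
\]
On $\mathcal A$ we have $\varrho(|Z_s|\vee z_0)\le2\varrho(|z|)$ and $|Z_s|\in\cZ_k^*:=\{uy:u\in\cZ_k,\ 1/2\le y\le2\}$. The Cauchy--Schwarz inequality therefore yields
\[
\frac1{\delta_k^2}\,\E_t\int_{\mathcal T}\Gamma_s\one_{|Z_s|\in\cZ_k^*}ds\ge\frac{c_1^2}4 .
\]
Taking expectations and integrating over $t$, we find
\[
c_1^2\int_0^{1/2}\P\big(\xi_t\in[0,1],\,|Z_t|\in\cZ_k\big)dt\le\E\int_0^{3/4}\Gamma_s\one_{|Z_s|\in\cZ_k^*}ds .
\]
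No point belongs to more than two of the sets $\cZ_k^*$, so we can sum over $k$. It remains to add $\int_0^{1/2}\P(|Z_t|>\delta_0/4)dt\le4\cD/\delta_0$ and to recall that $I(h)\ge1$.
\end{proof}

\subsubsection*{Case of an unknown diffusion coefficient}

The scale $h$ may be far below $\sqrt\Delta$, so a Gaussian approximation of the transitions is not available. We use the following bound instead.

\begin{lemma}\label{lm:fisher}
There is a constant $C_F\ge1$ such that, for $h$ small and all $\Delta\le1$, the family $(b_0,\sigma_\theta)$ has a likelihood that is analytic in $\theta$ and satisfies $\operatorname{tr}\mathcal I(\theta)\le C_Fne_h^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $h$ be the largest dyadic number not exceeding $h_n/C_F$, and let $N=1/h$. Then $\operatorname{tr}\mathcal I\le C_Fn\rho(h_n)^2=C_F/h_n\le N$. By \eqref{eq:G1} and $e_h\ge\varrho(z_0)/A$,
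\[
\chi^2(\xi_t)\le2A^2\Gamma_t+2(96/A)^2+4\,\one\{\xi_t\in[0,1],\,|Z_t|\ge z_0\}.
\]
Lemma~\ref{lm:sep} with $\eta=0$ gives $\cQ\le q_0+CI(h)\cD$. Since $I(h)\le CI(h_n)$ by \eqref{eq:I}, the result follows from \eqref{eq:reduction}.
\end{proof}

\subsubsection*{Case of an unknown drift}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Suppose first that $\alpha<1$. Take $\sigma=\sigma_*$ and $b_\theta=b_0+\eta p_\theta$ with $\theta\in[-1,1]^N$, where $N$ is now unrelated to $h$. These pairs belong to $\Sigma$ if $\eta N^\beta\le1$. For the continuous observation of $X$, Girsanov's formula gives
\[
\mathcal I_{jj}(\theta)=\operatorname{Var}\big(\partial_{\theta_j}\log\pi_\theta(X_0)\big)+T\eta^2\int\frac{\psi^2(Nx-j)}{a(x)}\pi_\theta(x)dx\le\frac{C\eta^2}{N^2}+\frac{CT\eta^2}{N}.
\]
So $\operatorname{tr}\mathcal I\le C_3T\eta^2$ for a constant $C_3$.

The drift difference $\eta\chi$ changes sign rapidly, and we must show that its effects do not cancel. Let $\zeta\in\mathcal{C}^2(\R)$ be odd, concave and nondecreasing on $[0,\infty)$, equal to $z$ on $[0,z_0]$, and constant on $[2z_0,\infty)$. Consider the test function
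\[
\Theta(x,z)=\chi(x)\zeta(z)+2\big(|z|-|\zeta(z)|\big).
\]
It is $\mathcal{C}^2$, and $\partial_z\Theta=\chi(x)$ for $|z|\le z_0$. Since $|\chi|\le2$,
\[
|\Theta|\le2|z|,\quad|\partial_z\Theta|\le2,\quad\partial_z^2\Theta\ge0,\quad|\partial_x\Theta|+|\partial_x^2\Theta|\le ChN^2,\quad|\partial_x\partial_z\Theta|\le2N\one_{|z|\le2z_0}.
\]
Let $\xi=\xi^\theta$, $\xi'=\xi^{\theta'}$ and $Z=\xi-\xi'$. The drift of $Z$ is
\[
b_0(\xi)-b_0(\xi')+\eta\big(p_\theta(\xi)-p_{\theta'}(\xi')\big).
\]
When $|Z|\le z_0$, the last term is within $\eta Nh$ of $\eta\chi(\xi)$. It is always bounded by $\eta(\one_{[0,1]}(\xi)+\one_{[0,1]}(\xi'))$. When $|Z|\le2z_0$, the diffusion coefficient of $Z$ is bounded by $Ch^\alpha$. By It\^o's formula, the drift of $\Theta(\xi,Z)$ is therefore at least
\[
\eta\chi^2(\xi)-2K|Z|-6\eta\big(\one_{[0,1]}(\xi)+\one_{[0,1]}(\xi')\big)\one_{|Z|>z_0}-C(hN^2+h^\alpha N).
\]
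Integrate up to time $t$, take expectations, and average over $t\in[1/4,1/2]$. Applying Lemma~\ref{lm:sep} to $(\xi,\xi')$ and to $(\xi',\xi)$, we get
\begin{equation}\label{eq:driftsep}
\eta\cQ\le C\cD+C\eta h^{1-2\alpha}(\cD+\eta)+C(hN^2+h^\alpha N).
\end{equation}

Let $\varepsilon\in(0,1)$, and let $h$ be the smallest dyadic number with $\varepsilon h^{2\alpha-1}\ge\eta$. If $Nh^{1-\alpha}\le\varepsilon^2$, then $hN^2+h^\alpha N\le2\varepsilon^2h^{2\alpha-1}\le4\varepsilon\eta$. In that case \eqref{eq:driftsep} becomes $\cQ\le C\cD/\eta+C\varepsilon$. Fix $\varepsilon$ so that the last term is at most $q_0$.

Finally, take $\eta=c_2T^{-\nu}$ and $N=\lceil C_3T\eta^2\rceil$. Then $\eta$ and $h$ tend to zero. Since $\nu<1/2$, we have $N\le2C_3T\eta^2$ for large $T$. The two terms in the definition of $\nu$ give, respectively,
\[
\eta N^\beta\le CT^\beta\eta^{2\beta+1}\le Cc_2^{2\beta+1},\qquad
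Nh^{1-\alpha}\le CT\eta^{\frac{3\alpha-1}{2\alpha-1}}\le Cc_2^{\frac{3\alpha-1}{2\alpha-1}} .
\]
For $c_2$ small, all requirements are met, and \eqref{eq:reduction} gives $\cR_n\ge c\eta$.

For $\alpha=1$ we have $\nu=1/2$, and two hypotheses suffice. Take $\sigma=3/2$ and the drifts $b_0+\eta\psi^2$ and $b_0$, with $\eta=c_2T^{-1/2}$. The Kullback--Leibler divergence between the two laws of $(X_t)_{t\le T}$ is at most $C(\eta+T\eta^2)$, which is small. By Lemma~\ref{lm:occ}(ii), the difference $Z$ of the two solutions satisfies $\E Z_t\ge c\eta-K\cD$ for $t\ge1/4$. Integrating in $t$ gives $\cD\ge c\eta$, and Le Cam's two-point bound concludes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:aw}}

\begin{proof}
The coupling of two unique strong solutions by a common Brownian motion is bicausal \citep[Proposition 2.2]{bkr}. So $\w P=P_{\w b,\w\sigma}$ satisfies the upper bounds. By Theorem~1.3 of the same paper, this coupling attains $\mathcal{AW}_1$ when both equations have continuous coefficients of linear growth, a nonnegative diffusion coefficient, and pathwise uniqueness. Hence $\mathcal{AW}_1=\cD$ on each family of hypotheses used above. The proofs of the lower bounds apply unchanged, with $\w\theta$ minimizing the $\mathcal{AW}_1$ distance to $\w P$.
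\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lm:occ}}

\begin{proof}
By the occupation formula, $\int_0^tf(Y_s)ds$ lies between $\frac14\int f(x)L_t^x(Y)dx$ and $\int f(x)L_t^x(Y)dx$. Let $\tau_x$ be the hitting time of $x$. Tanaka's formula started at $\tau_x$ gives $\E L_1^x(Y)\le C\P(\tau_x\le1)\le Ce^{-c(x-y)^2}$, which proves (i).

For (ii), remove the drift on $[0,1]$ by a Girsanov change of measure $\mathbb{Q}$, whose density has second moment at most $e^{K^2}$. Under $\mathbb{Q}$, $Y$ is a Brownian motion run with a clock of speed at least one. By Brownian scaling, $\E_{\mathbb{Q}}[L^x_{\delta^2/4}(Y)^{1/2}]\ge c\sqrt\delta$ for $|x-y|\le\delta$. The Cauchy--Schwarz inequality then gives $\E L^x_{\delta^2/4}(Y)\ge c\delta$.
\end{proof}

\section{Proof of Lemma~\ref{lm:local}}

\begin{proof}
The first bound follows from Tanaka's formula and the boundedness of the coefficients.

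For the others we use the forward-backward argument of \citet{lz}. Let $f$ be a difference of convex functions, and write the It\^o--Tanaka formula as $f(X_t)-f(X_0)=M_t+\mathsf A_t$, with $M_t=\int_0^t(f'\sigma)(X_s)dW_s$. Reversing time on $[0,t]$ preserves the law of $X$ and its local times. It therefore leaves $\mathsf A_t$ unchanged, and it changes the sign of $f(X_t)-f(X_0)$. If $\widetilde M_t$ is the version of $M_t$ computed from the reversed path, then $2\mathsf A_t=-M_t-\widetilde M_t$ and $2(f(X_t)-f(X_0))=M_t-\widetilde M_t$. Hence, for $p\ge1$,
\begin{equation}\label{eq:LZ}
\|\mathsf A_t\|_{(p)}\le\|M_t\|_{(p)},\qquad\|f(X_t)-f(X_0)\|_{(p)}\le\|M_t\|_{(p)} .
\end{equation}
Take $f'=\varphi/\Lambda$ with $\varphi$ of bounded variation. Since $\Lambda'/\Lambda=2b/a$,
\[
\mathsf A_T=\frac T2\int\lambda\,d\varphi,\qquad\langle M\rangle_T=T\int\frac{\varphi^2\lambda}{\Lambda}.
\]
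Choose $\varphi=\one_{(x,y]}$ and $p=4$. The second bound of the lemma follows from \eqref{eq:LZ}, the Burkholder--Davis--Gundy inequality, the first bound and \eqref{eq:Lambda}.

Next choose $\varphi(x)=\one_{x>0}-\int_{-\infty}^x\pi$, for which $\int\lambda\,d\varphi=\lambda(0)-1$. For $|x|\ge5$ we have $|\varphi(x)|\le|x|\Lambda(x)/(2d-1)$, so $\varphi^2/\Lambda\le C|x|^{2-2d}$. As $d>3/2$, we get $\E\langle M\rangle_T=T\int\varphi^2/\Lambda\le CT$, and thus $\|\lambda(0)-1\|_{(2)}\le CT^{-1/2}$.

Kolmogorov's continuity estimate and the second bound give
\[
\Big\|\sup_{|x|\le R+3}|\lambda(x)-\lambda(0)|\Big\|_{(4)}\le Ce^{CR}T^{-1/2}.
\]
By Markov's inequality, $\P(\Omega^c)\le Ce^{CR}/T\le CT^{-1/2}$.
\end{proof}

\section{Proof of Lemma~\ref{lm:cross}}

\begin{proof}
Write $h=h_n$, $F=F_J$ and $\underline t=\Delta\lfloor t/\Delta\rfloor$. For a stationary Feller process with self-adjoint generator, \citet[Theorem 2.2 with $s=0$]{ac} prove that, for all $f\in\mathbb{L}^2(\pi)$ and with a universal constant,
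\begin{equation}\label{eq:AC}
\Big\|\frac1T\int_0^T\big(f(X_t)-f(X_{\underline t})\big)dt\Big\|_{(2)}\le\frac{C}{\sqrt n}\|f\|_{\mathbb{L}^2(\pi)} .
\end{equation}
Taking $f=\one_J$ gives the bound on $\w\pi_J$.

Consider $D=\int_0^T(F(X_t)-F(X_{\underline t}))dX_t$. By It\^o's formula for a primitive of $F$,
\[
D=\int_{X_0}^{X_T}F(x)dx-\frac12Th\overline\Lambda_J-\sum_{k=0}^{n-1}F(X_{k\Delta})\big(X_{(k+1)\Delta}-X_{k\Delta}\big).
\]
Let $\widetilde D$ be the same functional of the reversed path. It has the law of $D$, and $D+\widetilde D=Th(\w\Lambda_J-\overline\Lambda_J)$. So it suffices to bound $\|D\|_{(2)}/(Th)$. With $F^b(x)=\int_{-\infty}^xb\one_J$, we split $D=D_1+D_2+D_3$, where
\begin{gather*}
D_1=\int_0^T\big(F(X_t)-F(X_{\underline t})\big)\sigma(X_t)dW_t,\qquad D_2=\int_0^T\big(F^b(X_t)-F^b(X_{\underline t})\big)dt,\\
D_3=\int_0^T\int_{X_{\underline t}}^{X_t}\one_J(x)\big(b(X_t)-b(x)\big)dx\,dt .
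\end{gather*}
By \eqref{eq:LZ}, $\E(F(X_t)-F(X_{\underline t}))^2\le\Delta\int_J\Lambda\le C\Delta h$. Hence $\|D_1\|_{(2)}\le CTh(nh)^{-1/2}$. Since $|F^b|\le Kh$, \eqref{eq:AC} gives $\|D_2\|_{(2)}\le CThn^{-1/2}$.

For $D_3$, let $O_k=\sup_{s\le\Delta}|X_{k\Delta+s}-X_{k\Delta}|$ and $Y_k(x)=O_k^\beta\one\{O_k\ge|X_{k\Delta}-x|\}$. Then
\[
|D_3|\le KT\int_J\frac1n\sum_{k=0}^{n-1}Y_k(x)dx .
\]
Fix $x$ and put $q(y)=1\wedge(\Delta/(y-x)^2)$, so that $\int q=4\sqrt\Delta$. The conditional moments of $O_k/\sqrt\Delta$ given the past $\mathcal F_{k\Delta}$ are bounded. Hence $\E(Y_k^p\mid\mathcal F_{k\Delta})\le C\Delta^{p\beta/2}q(X_{k\Delta})$ for $p=1,2$. Splitting $\sum_kY_k$ into a martingale and its compensator, we obtain
\[
\Big\|\frac1n\sum_kY_k\Big\|_{(2)}\le C\Delta^{\beta/2}\Big(\frac{\Delta^{1/4}}{\sqrt n}+\Big\|\frac1n\sum_kq(X_{k\Delta})\Big\|_{(2)}\Big).
\]
By \eqref{eq:AC}, the occupation formula and Lemma~\ref{lm:local}, the last norm is at most $C(\Delta^{1/4}n^{-1/2}+\sqrt\Delta)$. Since $n\sqrt\Delta\ge1$, we conclude that $\|D_3\|_{(2)}\le CTh\Delta^{(1+\beta)/2}$.
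\end{proof}

\section{Proof of Lemma~\ref{lm:fisher}}

\begin{proof}
We extend the law of $(X_0,X_\Delta)$ to complex $\theta$, and then use its positivity for real $\theta$.

\paragraph{A resolvent bound.} Let $a_*=\sigma_*^2$. The operator $\mathcal L=\frac12a_*\partial^2+b_0\partial$ generates a Feller semigroup on $\mathcal{C}_0(\R)$, with domain $\{u:u,u',u''\in\mathcal{C}_0(\R)\}$. Let $(\mu-\mathcal L)u=f$ with $|\arg\mu|\le3\pi/4$. Given $x_0\in\R$, put $\phi(x)=\exp(-\varepsilon_0|\mu|^{1/2}|x-x_0|)$. Multiplying by $\overline u\phi^2/a_*$ and integrating by parts,
\[
\mu\int\frac{|u|^2\phi^2}{a_*}+\frac12\int|u'|^2\phi^2=\int\frac{f\overline u\phi^2}{a_*}+\int u'\overline u\Big(\frac{b_0\phi^2}{a_*}-\phi\phi'\Big).
\]
With $Q=\int(|\mu||u|^2+|u'|^2)\phi^2$, this implies
\[
cQ\le\|f\|_\infty\|\phi\|_{\mathbb{L}^2}|\mu|^{-1/2}Q^{1/2}+\big(\varepsilon_0+K|\mu|^{-1/2}\big)Q .
\]
For $\varepsilon_0$ small and $|\mu|\ge\mu_0(K)$, we get $Q\le C\|f\|_\infty^2|\mu|^{-3/2}$. Moreover, $|u(x_0)|^2\le\int|(|u|^2\phi^2)'|\le C|\mu|^{-1/2}Q$. Thus $\|u\|_\infty\le C\|f\|_\infty/|\mu|$.

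The region $\{|\arg\mu|\le3\pi/4,\ |\mu|\ge\mu_0\}$ is connected and meets the resolvent set of $\mathcal L$. By the last estimate it lies in the resolvent set, and $\mathsf R_\mu=(\mu-\mathcal L)^{-1}$ satisfies $\|\mu\mathsf R_\mu\|\le C$ there. The constants do not involve the regularity of $\sigma_*$.

\paragraph{Holomorphic extension.} Let $r_0$ be a small constant. For $\theta\in\mathbb{C}^N$ with $\|\theta\|_\infty<r_0/e_h$, the function $f_\theta=a_*/\sigma_\theta^2-1$ is supported in $[0,1]$ and bounded by $Cr_0$. As $b_0$ vanishes on $[0,1]$, the operator with coefficients $(b_0,\sigma_\theta)$ is $(1+f_\theta)^{-1}\mathcal L$. Its resolvent is
\[
\mathsf R^\theta_\mu=(1+\mu\mathsf R_\mu f_\theta)^{-1}\mathsf R_\mu(1+f_\theta).
\]
By the Neumann series, it is holomorphic in $\theta$ and bounded by $C/|\mu|$.

Define $P^\theta=(2\pi i)^{-1}\int e^{\mu\Delta}\mathsf R_\mu^\theta d\mu$, the integral being taken along the boundary of $\{|\arg\mu|\le3\pi/4,\ |\mu|\ge\mu_0/\Delta\}$. This is a holomorphic family of operators on $\mathcal{C}_0(\R)$, with norms bounded uniformly in $\Delta\le1$. For real $\theta$, it is the transition operator at time $\Delta$ \citep[Chapter 2]{lunardi}. The invariant density $\pi_\theta=(1+f_\theta)\pi_0/\int(1+f_\theta)\pi_0$ is holomorphic and bounded in $\mathbb{L}^1$.

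A bounded operator on $\mathcal{C}_0(\R)$ is a kernel of bounded total variation. Hence $\theta\mapsto\pi_\theta(x)dx\,P^\theta(x,dy)$ is a bounded holomorphic family of complex measures on $\R^2$. These measures have densities for real $\theta$, and therefore so do their Taylor coefficients at zero. The Taylor series converges absolutely in $\mathbb{L}^1(\R^2)$ on every smaller polydisc. We obtain densities $q_\theta(x,y)$ that are holomorphic in $\theta$ for almost every $(x,y)$, nonnegative for real $\theta$, and such that $\|q_\theta\|_{\mathbb{L}^1}\le C$.

\paragraph{Positivity.} The following argument is that of Glaeser's inequality \citep{glaeser}. Fix $\theta\in[-1,1]^N$ and $\mathbf u\in\{-1,1\}^N$, and let $s_0=r_0/(2e_h)$. For $h$ small, $\varphi(s)=q_{\theta+s\mathbf u}(x,y)$ is holomorphic near the disc $|s|\le s_0$. Let $M(x,y)$ be the mean of $|\varphi|$ on the circle $|s|=s_0$. Then $\iint M\le C$ and $\varphi(0)\le M$. By Cauchy's estimates, for $0\le s\le s_0/2$,
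\[
0\le\varphi(\pm s)\le\varphi(0)\pm s\varphi'(0)+2M(s/s_0)^2 .
\]
If $\varphi(0)=0$, this forces $\varphi'(0)=0$. Otherwise, the choice $s=\frac12s_0\sqrt{\varphi(0)/M}$ gives $\varphi'(0)^2/\varphi(0)\le9M/s_0^2$. Integrating in $(x,y)$, the information matrix $\mathcal I_1$ of $(X_0,X_\Delta)$ satisfies $\mathbf u^\top\mathcal I_1\mathbf u\le Ce_h^2$. Averaging over $\mathbf u$ gives $\operatorname{tr}\mathcal I_1\le Ce_h^2$.

The likelihood of the data is $\prod_{k=0}^{n-1}q_\theta(x_k,x_{k+1})/\prod_{k=1}^{n-1}\pi_\theta(x_k)$. Its score is the score of $X_0$ plus $n$ stationary martingale differences. If $\mathcal I_0$ is the information of $X_0$, then $\mathcal I=\mathcal I_0+n(\mathcal I_1-\mathcal I_0)\le n\mathcal I_1$, which ends the proof.
\end{proof}

\end{document}
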